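# A Critical Exponent for the Robustness of Multilevel Subspace Descent on a Semilinear Model Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rates of Chen, Hu and Wise for successive subspace optimization and fast subspace descent degenerate as $\varepsilon\to0$ on their model problem $-\varepsilon^2\Delta u+|u|^{p-2}u=f$. We determine how much of this degeneration can be removed. We consider $p>2$, exact line search, and the multilevel nodal decomposition on uniform meshes of $(0,1)^d$, $d=2,3$, with $h\le c_0\varepsilon$. For loads $0\le f\le1$, the method converges globally at a rate independent of $\varepsilon$, $h$ and $f$ if and only if $(d-2)(p-2)<2$. For $d=3$ and $p\ge4$, the worst-case number of sweeps is unbounded, and it equals $\varepsilon^{-2(p-4)/(4p-7)}$ up to logarithmic factors. For loads $|f|\le1$ of either sign, robustness fails for every $p>2$, and the sharp power in three dimensions is $\varepsilon^{-1/2}$.

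## 1. Introduction

A multigrid method for a singularly perturbed problem is called robust if its rate depends on neither the mesh size nor the perturbation parameter. In this paper we ask when nonlinear multigrid is robust for
$$-\varepsilon^2\Delta u+|u|^{p-2}u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega. \tag{1.1}$$

Building on Tai and Xu [11], Chen, Hu and Wise [3] proved global linear convergence of successive subspace optimization (SSO) and of fast subspace descent (FASD). Equation (1.1) is their model problem, with $p\le6$ when $d=3$. Its strong convexity constant is $\varepsilon^2$, and their contraction factor $\rho$ satisfies $1-\rho=O(\varepsilon^4)$. Yet their experiments, which use the related FAS iteration with the multilevel nodal decomposition, show no slowdown as $\varepsilon$ decreases. One may therefore hope that $\varepsilon$ can be removed from the theory.

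For the linear case $p=2$, robustness was proved by Olshanskii and Reusken [8]. Linear problems with piecewise constant coefficients were studied by Kolev, Xu and Zhu [5]. The closest nonlinear result is due to Park [9], whose bounds for one- and two-level additive Schwarz methods are independent of the nonlinearity. The two-level bound depends on the ratio of the coarse and fine mesh sizes. These results do not decide the multilevel question for (1.1), where the reaction coefficient $|u|^{p-2}$ depends on the solution and may vary on every scale between $\varepsilon$ and $1$.

We shall answer the question for SSO, and for FASD with exact line search, on uniform meshes of the unit square and cube with $h\le c_0\varepsilon$. Put
$$\mathcal L=2+|\log\varepsilon|,\qquad \theta=\frac{2(p-4)}{4p-7}.$$
The table bounds the worst-case number of sweeps needed to reduce the optimality gap by a fixed factor. Constants depending on $p$ are omitted.

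| Loads | Case | Lower bound | Upper bound |
|---|---|---|---|
| $0\le f\le 1$ | $d=2$, or $d=3$ and $p<4$ | $1$ | $1$ |
| $0\le f\le 1$ | $d=3$, $p=4$ | $\mathcal L^{1/3}$ | $\mathcal L^4$ |
| $0\le f\le 1$ | $d=3$, $p>4$ | $\mathcal L^{-\theta/2}\varepsilon^{-\theta}$ | $\mathcal L^4\varepsilon^{-\theta}$ |
| $-1\le f\le 1$ | $d=2$, $p>2$ | $\mathcal L$ | $\mathcal L^4$ |
| $-1\le f\le 1$ | $d=3$, $p>2$ | $\mathcal L^{-1/4}\varepsilon^{-1/2}$ | $\mathcal L^3\varepsilon^{-1/2}$ |

The upper bounds hold from every initial guess. The lower bounds are attained by initial guesses arbitrarily close to the solution. With mass lumping, the first row holds for all meshes and all nonnegative loads.

The threshold in three dimensions is thus $p=4$, the cubic nonlinearity, which lies below the Sobolev exponent $6$. It is the exponent at which isolated singularities of the homogeneous equation become removable (Brezis and Véron [2]). The connection is as follows. A small spot on which $u$ is large makes every coarse basis function that covers it too stiff to be useful. Below the threshold, a nonnegative load forces $u$ to be large around the spot as well, and then those coarse functions are not needed. At or above the threshold, an array of small spots can disable the coarse levels while leaving a smooth error of low energy.

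We borrow several tools. The discarding of coarse functions near obstructions is related to Kornhuber and Yserentant [6], and the use of a local length scale determined by the potential to Shen [10]. Our examples combine the perforated geometry of Cioranescu and Murat [4] with the test function method of Baras and Pierre [1]. The 3G inequality, Picone's identity and Maz'ya's capacitary Poincaré inequality are classical, and we derive the discrete forms that we use.

Section 2 fixes the setting. Section 3 gives a global convergence criterion, which is applied to the robust case in Section 4 and to the other cases in Section 5. The examples are constructed in Section 6.

## 2. Problem and Assumptions

### 2.1. The model problem and the iteration

Let $\Omega=(0,1)^d$, $d\in\{2,3\}$, $p>2$ and $0<\varepsilon\le1$. Divide $\Omega$ into cubes of side $h_k=2^{-k}$, and divide each cube into the $d!$ simplices that share its diagonal in the direction $(1,\dots,1)$. Let $\{0\}=S_0\subset S_1\subset\dots\subset S_J\subset H^1_0(\Omega)$ be the piecewise linear spaces, and put $h=h_J$. Their functions are extended by zero, and $I_h$ denotes nodal interpolation.

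Let $m_h$ be the measure with mass $h^d$ at each point of $h\mathbb Z^d$. We minimize
$$E(v)=\frac{\varepsilon^2}2\|\nabla v\|^2+\frac1p\int|v|^p\,dm-\int fv\,dx,\qquad v\in S_J,$$
where $m=dx$ as in [3], or $m=m_h$ (mass lumping). All results apply to both choices unless stated otherwise. From now on $u$ is the discrete minimizer.

List the nodal basis functions of all levels as $\phi_1,\dots,\phi_M$, from coarse to fine and in any order within a level. Let $\mathcal I_k$ be the index set of level $k$. One **sweep** maps $v_0$ to $v_M$ by
$$v_j=v_{j-1}+e_j,\qquad e_j=\operatorname*{argmin}_{e\in\operatorname{span}\{\phi_j\}}E(v_{j-1}+e).$$
This is SSO. Since the subspaces are one-dimensional, it is also FASD with exact line search, for every choice of strongly convex local energies. Let $\mathsf n=\mathsf n(\varepsilon,f,h)$ be the least number of sweeps that reduces $E(v)-E(u)$ by a factor of $20$ from every initial guess.

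All constants, including those implicit in $\lesssim$ and $\approx$, depend only on $p$ and $d$. We call the mesh **resolved** if $h\le c_0\varepsilon$, where $c_0\le1/8$ is a small constant fixed in Section 2.2.

Set
$$\alpha=\frac2{p-2},\qquad\gamma=2+\alpha=(p-1)\alpha.$$
The substitution $v\mapsto\varepsilon^{-\alpha}v$, $f\mapsto\varepsilon^{-\gamma}f$ turns the diffusion coefficient into $1$ and leaves $\mathsf n$ unchanged. **We use these scaled variables, except in the statements of the theorems and corollaries of Sections 4–6.** Thus the bound $|f|\le1$ becomes $|f|\le\varepsilon^{-\gamma}$. Define
$$V=|u|^{p-2},\qquad\|w\|_A^2=\|\nabla w\|^2+\int Vw^2\,dm.$$

For affine $u,w$ on a fine simplex $K$, compactness gives $\int_KVw^2dx\approx h^d\max_KV\max_Kw^2$. Hence, for $w\in S_J$ and $\bar w=I_h|w|$,
$$\int Vw^2dm_h+\int V\bar w^2dm\lesssim\int Vw^2dm. \tag{2.1}$$
Also, the $L^q(m)$ and $L^q(dx)$ norms are equivalent on $S_J$.

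### 2.2. Properties of the discrete solution

On these meshes, for $v,w\in S_J$,
$$(\nabla v,\nabla w)=\int(-\Delta_hv)w\,dm_h=h^{d-2}\sum_{xy}(v_x-v_y)(w_x-w_y).$$
Here $\Delta_h$ is the $(2d+1)$-point Laplacian and the sum runs over axis-parallel edges. If $\varphi_z$ is the fine basis function at an interior node $z$, then
$$-\Delta_hu(z)+h^{-d}\int|u|^{p-2}u\,\varphi_z\,dm=f_z:=h^{-d}\int f\varphi_z\,dx. \tag{2.2}$$
In the next two proofs, $u_t$ is the minimizer for the load $tf$. It depends continuously on $t\in[0,1]$.

**Lemma 2.1.** *If $|f|\le\varepsilon^{-\gamma}$ and the mesh is resolved, then $\|u\|_\infty<3\varepsilon^{-\alpha}$. In particular, $V\lesssim\varepsilon^{-2}$.*

*Proof.* Otherwise $\|u_t\|_\infty=b:=3\varepsilon^{-\alpha}$ for some $t$. By symmetry, assume that $u_t(z)=b$ at a node $z$. By (2.2), $|\Delta_hu_t|\lesssim\varepsilon^{-2}b$. So $g=b-u_t\ge0$ satisfies
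$$g(y)\le2d\,g(x)+Cc_0^2b$$
whenever $y$ is an axis neighbor of an interior node $x$.

For small $c_0$ it follows that $g\le b/2$ within $d$ axis steps of $z$. No boundary node is met on the way, since $g=b$ there. Thus $u_t\ge b/2$ on the support of $\varphi_z$. Now (2.2) gives $(b/2)^{p-1}\le\varepsilon^{-\gamma}$, which is false. ∎

**Lemma 2.2.** *Let $0\le f\le\varepsilon^{-\gamma}$, let the mesh be resolved, and suppose that $u\ne0$. There is a constant $\Lambda\ge1$ such that, at every interior node $z$, we have $u(z)>0$,*
$$u(y)\le\Lambda u(z)\quad\text{for all vertices $y$ sharing a simplex with $z$}, \tag{2.3}$$
*and*
$$-\Delta_hu+\Lambda^{-1}u^{p-1}\le f_z\le-\Delta_hu+\Lambda u^{p-1}. \tag{2.4}$$
*If $m=m_h$, then $u\ge0$ and (2.4) hold for every mesh and every $f\ge0$.*

*Proof.* The last assertion follows from (2.2) and the maximum principle.

Say that $v$ has property $P(H)$ if it is positive at the interior nodes and satisfies (2.3) with constant $H$. Put $H=(2d+1)^d$. Two interior vertices of a simplex are joined by at most $d$ axis steps through interior nodes. As $t\to0$, $u_t/t$ tends to a positive discrete superharmonic function, which therefore has $P((2d)^d)$. So $u_t$ has $P(2H)$ for small $t$.

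If $u_t$ has $P(2H)$, then
$$c\,u_t(z)^{p-1}\le h^{-d}\int u_t^{p-1}\varphi_z\,dm\le(2Hu_t(z))^{p-1}. \tag{2.5}$$
By (2.2) and Lemma 2.1, the sum of $u_t$ over the axis neighbors of $z$ is at most $(2d+Cc_0^2)u_t(z)$. For small $c_0$ this gives $P(H)$.

Hence the set of $t\in(0,1]$ for which $P(H)$ holds is nonempty and open. It is also closed, because a nonzero nonnegative function that satisfies (2.3) is positive at all interior nodes. So it contains $t=1$, and (2.5) gives (2.4). ∎

## 3. A Convergence Criterion

As in [3], we combine a lower bound on the energy decay with an upper bound on the optimality gap. The new point is that the decomposition of the error avoids level $k$ wherever the solution or the error is too large for that level.

### 3.1. Assumptions on the excluded sets

For $0\le k<J$, let
$$\Omega_k^\circ=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>140h_k\}.$$
Choose measurable sets $Z_k\subset\Omega_k^\circ$ and put $\Omega_k=\Omega^\circ_k\setminus Z_k$. With $\pi_k(t)=\min(t,h_k^2t^2)$, define $b_{kl}\ge0$ by
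$$b_{kl}^2=\sup_{x\in\Omega_{l-1}\cup\Omega_l}h_l^{2-d}\int_{B(x,9h_l)}\pi_k(V)\,dm,\qquad1\le l\le k\le J,\quad l<J.$$
All other entries, and empty suprema, are zero. We assume the following, with $K_A,K_S\ge1$.

- **(A1)** $\sum_{k<J}h_k^{-2}\int_{Z_k}w^2dx\le K_A\|w\|_A^2$ for all $w\in S_J$.
- **(A2)** The spectral norm of the matrix $(b_{kl})$ is at most $K_S$.

No condition on $f$ or $h$ is needed in this section. For one sweep, write
$$\delta=E(v_0)-E(v_M),\qquad D=E(v_M)-E(u),\qquad w=v_M-u.$$

### 3.2. Lower bound on the energy decay

For $\beta(a)=|a|^{p-2}a$ we use the elementary inequalities
$$\begin{aligned}\tfrac1p|a+b|^p-\tfrac1p|a|^p-\beta(a)b&\gtrsim(|a|+|b|)^{p-2}b^2,\\ |\beta(a+b)-\beta(a)|&\lesssim(|a|+|b|)^{p-2}|b|.\end{aligned} \tag{3.1}$$
The first gives
$$\|w\|_A^2+\|w\|_{L^p}^p\lesssim D. \tag{3.2}$$

**Lemma 3.1.** *Let $\tilde V_j=(|v_j|+|e_j|)^{p-2}$ and $\bar e_k=\sum_{j\in\mathcal I_k}|e_j|$. Then*
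$$\sum_k\sum_{j\in\mathcal I_k}\int(h_k^{-2}+\tilde V_j)e_j^2\,dm+\sum_k\int(h_k^{-2}\bar e_k^2+\bar e_k^p)\,dm\lesssim\delta.$$

*Proof.* Expand $E(v_{j-1})=E(v_j-e_j)$ about $v_j$. Use $\langle E'(v_j),e_j\rangle=0$, (3.1), and $\|\nabla e_j\|^2\approx h_k^{-2}\int e_j^2dm$. Summing over $j$ bounds the first sum. The second is bounded by a multiple of the first, since at most $d+1$ basis functions of one level are nonzero at any point. ∎

### 3.3. Upper bound on the optimality gap

**Theorem 3.2.** *Under (A1) and (A2), $D\lesssim K_AK_S^2\,\delta$.*

*Proof.* **Step 1: decomposition.** Extend the level-$k$ mesh and its hat functions $\phi_{k,z}$ to $\mathbb R^d$, and define
$$\Pi_kg=\sum_z\Big(h_k^{-d}\int g\phi_{k,z}\,dx\Big)\phi_{k,z}.$$
This operator is local and $L^2$-bounded. It reproduces affine functions, since each hat function is even about its node. Hence $\|g-\Pi_kg\|\lesssim h_k^2|g|_{H^2}$. Splitting $w$ at frequency $1/h_k$ gives
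$$\sum_kh_k^{-2}\|w-\Pi_kw\|^2\lesssim\int\sum_kh_k^{-2}\min(1,h_k^4|\xi|^4)\,|\hat w(\xi)|^2d\xi\lesssim\|\nabla w\|^2.$$

Set $w^{(J)}=w$ and
$$w^{(k)}=\Pi_k\big(w\,1_{\Omega_k\cap\{|w|\le h_k^{-\alpha}\}}\big)\in S_k,\qquad0\le k<J.$$
Geometric summation gives, in $\Omega$,
$$\sum_kh_k^{-2}1_{\Omega\setminus\Omega_k^\circ}\lesssim\operatorname{dist}(\cdot,\partial\Omega)^{-2},\qquad\sum_kh_k^{-2}1_{\{|w|>h_k^{-\alpha}\}}\lesssim|w|^{p-2}.$$
Hardy's inequality, (A1) and (3.2) now yield $\sum_kh_k^{-2}\|w-w^{(k)}\|^2\lesssim K_AD$.

Expand $w^{(k)}-w^{(k-1)}=\sum_{j\in\mathcal I_k}w_j$ with $w_j\in\operatorname{span}\{\phi_j\}$. Then $w=\sum_jw_j$ and
$$\sum_k\eta_k^2\lesssim K_AD,\qquad\text{where }\eta_k^2:=\sum_{j\in\mathcal I_k}\|\nabla w_j\|^2. \tag{3.3}$$
Put $W_j=\sum_{i<j}w_i$. By convexity and the orthogonality $\langle E'(v_i),w_i\rangle=0$,
$$D\le\langle E'(v_M),w\rangle=\sum_j\langle E'(v_j)-E'(v_{j-1}),W_j\rangle={\rm I}_1+{\rm I}_2,$$
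where
$${\rm I}_1=\sum_j(\nabla e_j,\nabla W_j),\qquad{\rm I}_2=\sum_j\int\big(\beta(v_j)-\beta(v_{j-1})\big)W_j\,dm.$$

**Step 2: the linear term.** The standard strengthened Cauchy–Schwarz inequality [12] states that
$$|(\nabla e,\nabla v)|\lesssim2^{-(k-l)/2}h_k^{-1}\|e\|\,\|\nabla v\|,\qquad e\in S_k,\ v\in S_l,\ l\le k.$$
Use it between different levels, and use bounded overlap within a level. Lemma 3.1 and (3.3) give $|{\rm I}_1|\lesssim(\delta K_AD)^{1/2}$.

**Step 3: reduction of the nonlinear term.** By (3.1), Lemma 3.1 and the inequality $t^2/(h_k^{-2}+t)\le\pi_k(t)$,
$$|{\rm I}_2|^2\lesssim\delta X,\qquad X:=\sum_k\sum_{j\in\mathcal I_k}\int_{\{\phi_j>0\}}\pi_k(\tilde V_j)W_j^2\,dm.$$

Let $w^*(x)=\sup_{t\ge h}t^{-d}\int_{B(x,t)}|w|\,dx$. Then $|w|\le\bar w\lesssim w^*$. Since $w^*$ varies by a bounded factor on each fine simplex, the Hardy–Littlewood theorem gives $\int_\Omega(w^*)^pdm\lesssim D$.

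Put $Y_k=\sum_{l\ge k}\bar e_l$. From $v_j=u+w-\sum_{i>j}e_i$ we get
$$\tilde V_j\lesssim V+(w^*+Y_k)^{p-2},\qquad j\in\mathcal I_k.$$

For $j\in\mathcal I_k$, each level-$k$ nodal value of $W_j$ is that of $w^{(k-1)}$ or of $w^{(k)}$. Let $\bar W_k\in S_k$ interpolate $\max(|w^{(k-1)}|,|w^{(k)}|)$ if $k<J$, and $|w^{(J-1)}|$ if $k=J$. Then $|W_j|\le\bar W_k$ for $k<J$, and $|W_j|\le\bar W_J+\bar w$ for $k=J$. Moreover,
$$\bar W_k\le\sum_{l\le\min(k,J-1)}\ \sum_{i\in\mathcal I_l}|w_i|,\qquad\bar W_k\lesssim\min(h_k^{-\alpha},w^*). \tag{3.4}$$
Therefore $X\lesssim X_1+X_2+X_3$, where
$$X_1=\sum_k\int\pi_k(V)\bar W_k^2\,dm,\qquad X_2=\sum_k\int\pi_k\big((w^*+Y_k)^{p-2}\big)\bar W_k^2\,dm,$$
$$X_3=\int\big(V+(w^*+\bar e_J)^{p-2}\big)\bar w^2\,dm.$$
By (2.1), (3.2), Lemma 3.1 and Young's inequality, $X_3\lesssim D+\delta$.

**Step 4: the term $X_1$.** Suppose that $i\in\mathcal I_l$, $l<J$ and $w_i\ne0$. Then the support of $w_i$ lies in $B(x,9h_l)$ for some $x\in\Omega_{l-1}\cup\Omega_l$. Consequently
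$$\int\pi_k(V)w_i^2\,dm\le b_{kl}^2h_l^{d-2}\|w_i\|_\infty^2\lesssim b_{kl}^2\|\nabla w_i\|^2.$$
By (3.4), bounded overlap and Minkowski's inequality,
$$X_1\lesssim\sum_k\Big(\sum_lb_{kl}\eta_l\Big)^2\lesssim K_S^2K_AD.$$

**Step 5: the term $X_2$.** Let $\psi(t)=\min(t^{p-2},t^{2p-2})$. For $a\ge0$,
$$\pi_k(a^{p-2})\min(h_k^{-\alpha},a)^2=h_k^{-p\alpha}\psi(h_k^\alpha a).$$
Since $\psi(s+t)\lesssim\psi(s)+\psi(t)$, the second bound in (3.4) gives
$$X_2\lesssim\int_\Omega\sum_kh_k^{-p\alpha}\big[\psi(h_k^\alpha w^*)+\psi(h_k^\alpha Y_k)\big]\,dm.$$
The function $\psi(t)/t^p=\min(t^{-2},t^{p-2})$ has a bounded sum along every geometric sequence of ratio $2^{-\alpha}$. So the terms with $w^*$ contribute at most $C\int_\Omega(w^*)^pdm\lesssim D$.

For the other terms, let $q=\max(2,p-2)$ and $\tau=(p-q)\alpha/q>0$. Then $\psi(t)\le t^q\le t^2+t^p$, and
$$h_k^{-\tau}Y_k=\sum_{l\ge k}2^{-\tau(l-k)}h_l^{-\tau}\bar e_l.$$
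The convolution inequality in $\ell^q$ gives, pointwise,
$$\sum_kh_k^{-p\alpha}\psi(h_k^\alpha Y_k)\le\sum_k(h_k^{-\tau}Y_k)^q\lesssim\sum_l(h_l^{-\tau}\bar e_l)^q\le\sum_l(h_l^{-2}\bar e_l^2+\bar e_l^p).$$
Thus $X_2\lesssim D+\delta$ by Lemma 3.1.

Altogether $D^2\lesssim\delta\,(K_AK_S^2D+\delta)$, which proves the theorem. ∎

**Corollary 3.3.** *Under (A1) and (A2), every sweep satisfies*
$$E(v_M)-E(u)\le\Big(1-\frac c{K_AK_S^2}\Big)\big(E(v_0)-E(u)\big).$$
*In particular, $\mathsf n\lesssim K_AK_S^2$.*

*Proof.* Use $E(v_0)-E(u)=D+\delta$. ∎

If $u=0$, both assumptions hold with $Z_k=\emptyset$ and $K_A=K_S=1$. We assume $u\ne0$ from now on.

## 4. Robust Convergence Below the Critical Exponent

In this section we use only that $u\ge0$ and $-\Delta_hu+\Lambda u^{p-1}\ge0$.

### 4.1. A lower bound by a Green potential

Let $B\subset\Omega$ be the set of lattice points at distance less than $\varrho\ge128h$ from a node $x_0$. Write $tB$ for the concentric lattice ball of radius $t\varrho$. Norms $\|\cdot\|_q$, convolutions and volumes $|P|$ on the lattice refer to $m_h$.

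Let $G$ be the Dirichlet Green function of $-\Delta_h$ in $B$. For $|x|<2\varrho$ put
$$\Gamma(x)=\frac1{|x|+h}\quad(d=3),\qquad\Gamma(x)=\log\frac{4\varrho}{|x|+h}\quad(d=2),$$
and put $\Gamma=0$ elsewhere. The standard Green function estimates and Harnack inequality for simple random walk [7, §§1.5–1.7] give
$$G(x,y)\lesssim\Gamma(x-y)\quad(x,y\in B),\qquad G(x,y)\gtrsim\Gamma(x-y)\quad(x,y\in\tfrac12B). \tag{4.1}$$

**Lemma 4.1.** *There is $c_1>0$ with the following property. Let $\emptyset\ne P\subset\frac12B$, $\Phi>0$, $\nu=\Phi1_P/|P|$ and $U=G\nu$. If $U\le u$ on $P$ and $\|\Gamma*U^{p-2}\|_\infty\le c_1$, then $u\ge U/2$ on $\frac12B$.*

*Proof.* Put $g=U-\Lambda G(U^{p-1})$. Then $g\le u$ on $P$ and outside $B$. At a positive maximum of $g-u$ we would have $u<g\le U$, and therefore
$$0\le-\Delta_h(g-u)\le\Lambda(u^{p-1}-U^{p-1})<0.$$
Hence $u\ge g$.

For $x,y,z\in B$, one of $|x-y|$ and $|y-z|$ is at least $|x-z|/2$. This gives the 3G inequality
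$$\Gamma(x-y)\Gamma(y-z)\lesssim\Gamma(x-z)\big(\Gamma(x-y)+\Gamma(y-z)\big).$$
Write $U^{p-1}=U^{p-2}G\nu$ and use (4.1). On $\frac12B$ we obtain $G(U^{p-1})\lesssim c_1\,\Gamma*\nu\lesssim c_1U$. It remains to take $c_1$ small. ∎

**Lemma 4.2.** *Let $(d-2)(p-2)<2$. There is $c_2>0$ such that $u(x_0)\le c_2\varrho^{-\alpha}$ implies*
$$\int_{\frac12B}V^{3/2}dm_h\lesssim\varrho^{d-3}.$$

*Proof.* For fixed $q\ge1$ with $(d-2)q<d$, we have $\|\Gamma\|_q\lesssim\varrho^{2-d+d/q}$. The hypothesis on $p$ allows the exponent $p-1$ here. It also allows an exponent $q>\max(1,3/\alpha)$, which we fix.

Let $\lambda>0$ and suppose that $P=\{z\in\frac12B:u(z)>\lambda\}$ is nonempty. For $U$ as in Lemma 4.1, the inequalities of Hölder and Young give
$$\|U\|_\infty\lesssim\Phi\varrho^{2-d}(|P|/\varrho^d)^{-1/q},$$
$$\|\Gamma*U^{p-2}\|_\infty\le\|\Gamma\|_{p-1}\|U\|_{p-1}^{p-2}\lesssim(\Phi\varrho^{2-d+\alpha})^{p-2}.$$
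So Lemma 4.1 applies with
$$\Phi=c\,\varrho^{d-2}\min\big(\varrho^{-\alpha},\ \lambda(|P|/\varrho^d)^{1/q}\big).$$
With (4.1) it gives $u(x_0)\ge c'\min\big(\varrho^{-\alpha},\lambda(|P|/\varrho^d)^{1/q}\big)$.

Choose $c_2<c'$. Then the second entry is the minimum, and so $|P|\lesssim\varrho^d\min(1,(\varrho^\alpha\lambda)^{-q})$. Since $V^{3/2}=u^{3/\alpha}$ and $q>3/\alpha$, integration in $\lambda$ completes the proof. ∎

### 4.2. Convergence

**Theorem 4.3.** *Let $(d-2)(p-2)<2$. Assume either that $0\le f\le1$ and the mesh is resolved, or that $m=m_h$ and $0\le f\in L^2(\Omega)$. There is $\rho<1$, depending only on $p$ and $d$, such that every sweep satisfies*
$$E(v_M)-E(u)\le\rho\,\big(E(v_0)-E(u)\big).$$

*Proof.* Take $Z_k=\{x\in\Omega_k^\circ:u(x)>c_2(128h_k)^{-\alpha}\}$. Then
$$\sum_{k<J}h_k^{-2}1_{Z_k}\lesssim\min(V,h^{-2}).$$
On a fine simplex, let $z$ be a vertex at which $u$ is largest, and use $w^2\le2w(z)^2+Ch^2|\nabla w|^2$. With (2.1), this gives $\int\min(V,h^{-2})w^2dx\lesssim\|w\|_A^2$. Thus (A1) holds with $K_A\lesssim1$.

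Next let $x\in\Omega_{l'}$, where $l'\in\{l-1,l\}$. A fine simplex containing $x$ has a vertex $x_0$ with $u(x_0)\le u(x)$. Apply Lemma 4.2 with $\varrho=128h_{l'}$. The set $\frac12B$ contains the vertices of all fine simplices that meet $B(x,9h_l)$. Hence
$$\int_{B(x,9h_l)}V^{3/2}dm\lesssim h_l^{d-3}.$$
Since $\pi_k(V)\le h_kV^{3/2}$, we get $b_{kl}^2\lesssim2^{-(k-l)}$. So (A2) holds with $K_S\lesssim1$, and Corollary 3.3 applies. ∎

## 5. Convergence Rates in the Remaining Cases

Throughout this section $|f|\le\varepsilon^{-\gamma}$ and the mesh is resolved. For a large constant $C_1$, take
$$Z_k=\Big\{x\in\Omega_k^\circ:\int_{B(x,9h_k)}V\,dm>C_1h_k^{d-2}\Big\}.$$
Since $V\lesssim\varepsilon^{-2}$, the set $Z_k$ is empty when $h_k\le\varepsilon$. For the same reason $b_{kl}^2\lesssim\min(1,h_k^2/\varepsilon^2)$, so the Frobenius norm gives $K_S\lesssim\mathcal L$.

Only $O(\mathcal L)$ levels have $h_k>\varepsilon$. Thus Corollary 3.3 gives $\mathsf n\lesssim\mathcal L^3K$ whenever $K\ge1$ satisfies
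$$h_k^{-2}\int_{Z_k}w^2dx\le K\|w\|_A^2\qquad(w\in S_J,\ h_k>\varepsilon). \tag{5.1}$$

### 5.1. Nonnegative loads

**Lemma 5.1.** *Let $f\ge0$, $\lambda>0$ and $w\in S_J$. There is $\tilde w\in S_J$, equal to $w$ at the nodes where $u\ge\lambda$, such that*
$$\|\nabla\tilde w\|^2+\lambda^{p-2}\|\tilde w\|^2\lesssim\|w\|_A^2.$$

*Proof.* Let $\sum'$ run over the axis edges whose ends are both interior. Summation by parts gives Picone's identity
$$h^{d-2}\sum{}'\,\frac{u_y}{u_x}\Big(w_x-w_y-w_y\frac{u_x-u_y}{u_y}\Big)^2=\|\nabla w\|^2+\int_\Omega\frac{\Delta_hu}u\,w^2dm_h.$$
By (2.4) and (2.1), the right side is at most $C\|w\|_A^2$. With (2.3) we obtain
$$h^{d-2}\sum{}'\,w_y^2\,(u_x-u_y)^2/u_y^2\lesssim\|w\|_A^2.$$

Put $\xi=\min(1,(2u/\lambda-1)_+)$ and $\tilde w=I_h(\xi w)$. If $\xi_x\ne\xi_y$ on an interior edge, then $u_y\le\Lambda\lambda$. Hence $|\xi_x-\xi_y|\lesssim|u_x-u_y|/u_y$. On an edge with a boundary end, $|\tilde w_x-\tilde w_y|\le|w_x-w_y|$. These facts bound $\|\nabla\tilde w\|$. The bound on $\|\tilde w\|$ follows from (2.1), since $u>\lambda/2$ wherever $\xi>0$. ∎

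For the next lemma let $d=3$, $p\ge4$ and $f\ge0$, so that $\alpha\le1$. Fix $k$ with $Z_k\ne\emptyset$. For a small constant $c_3$, define
$$\varrho=128h_k,\qquad t_0=(\varepsilon^2\varrho)^{1/3},\qquad\Phi=c_3\mathcal L^{-1/2}t_0^{1-\alpha},\qquad\lambda^{p-1}=\Phi\varrho^{-3}. \tag{5.2}$$
Then $\varepsilon\le t_0\le\varrho\le1$, and
$$\lambda\le\varrho^{-\alpha},\qquad\frac{\Phi}{\varrho\lambda}=\varrho^2\lambda^{p-2}\le c_3^{2/\gamma}. \tag{5.3}$$

**Lemma 5.2.** *Let $x\in Z_k$, let $x_0$ be a nearest node, and let $\hat B$ be the Euclidean ball $B(x_0,\varrho)$. If $v\in S_J$ vanishes at the nodes where $u\ge\lambda$, then*
$$\lambda^{p-2}\int_{\hat B}v^2dx\lesssim\int_{\hat B}|\nabla v|^2dx.$$

*Proof.* Let $B$ be the corresponding lattice ball. The definition of $Z_k$ gives $\int_{\frac18B}V\,dm_h\gtrsim C_1\varrho$. We claim that, for some $t\in[t_0,\varrho]$, the set
$$P=\{z\in\tfrac18B:V(z)\ge t^{-2}\}$$
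satisfies $|P|\ge t^3$. Otherwise, integration of the distribution function would give
$$\int_{\frac18B}V\,dm_h\le\varrho^{-2}|B|+\int_{\varrho^{-2}}^\infty\tau^{-3/2}d\tau+\|V\|_\infty t_0^3\lesssim\varrho,$$
which is impossible for large $C_1$.

Take $\nu$ and $U$ as in Lemma 4.1. Split $\Gamma=\Gamma_0+\Gamma_1$ into its parts inside and outside radius $t$. Then
$$\|\Gamma_0\|_1\lesssim t^2,\qquad\|\Gamma_1\|_\infty\le1/t,\qquad\|\Gamma_1\|_3^3\lesssim\mathcal L.$$
Also $\|\nu\|_1=\Phi$, $\|\nu\|_3\le\Phi t^{-2}$ and $\|\nu\|_\infty\le\Phi t^{-3}$. It follows that $\|U\|_\infty\lesssim\Phi/t\le c_3t^{-\alpha}$ and $\|U\|_3\lesssim\Phi\mathcal L^{1/3}$. Hence
$$\Gamma*U^{p-2}\le\|U\|_\infty^{p-4}\big(\|\Gamma_0\|_1\|U\|_\infty^2+\|\Gamma_1\|_3\|U\|_3^2\big)\lesssim\mathcal L\,\Phi^{p-2}t^{4-p}\le c_3^{p-2}.$$
On $P$ we have $u\ge t^{-\alpha}\ge\lambda$. For small $c_3$, Lemma 4.1 therefore gives $u\ge U/2$ on $\frac12B$. Outside $\frac14B$ we have $U\le C\Phi/\varrho<2\lambda$, by (5.3).

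Let $T=\min(U,12\lambda)$ and $\sigma=-\Delta_hT$ on $B$. Since $T$ is superharmonic, $\sigma\ge0$. If $z\in B\setminus P$ and $U(z)<2\lambda$, then $U<12\lambda$ at the axis neighbors of $z$, and so $\sigma(z)=0$. Thus $\sigma$ is supported in $\frac14B\cap\{u\ge\lambda\}$. Its mass is $\Phi$, because $U-T$ is supported in $\frac14B$. In particular,
$$\|\nabla T\|^2=\int_B\sigma T\,dm_h\le12\lambda\Phi.$$

Let $v_B$ be the mean of $v$ on $\hat B$. Let $\chi$ be a cutoff equal to $1$ on $\frac12\hat B$ and supported in $\frac34\hat B$, with $|\nabla\chi|\lesssim1/\varrho$. By Poincaré's inequality, $g=I_h(\chi(v_B-v))$ satisfies $\|\nabla g\|\lesssim\|\nabla v\|_{L^2(\hat B)}$. Moreover,
$$v_B\Phi=\int_B\sigma g\,dm_h=(\nabla T,\nabla g).$$
Hence $\lambda^{p-2}\varrho^3v_B^2=v_B^2\Phi/\lambda\lesssim\|\nabla v\|^2_{L^2(\hat B)}$. Poincaré's inequality and (5.3) bound the contribution of $v-v_B$. ∎

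**Theorem 5.3.** *If $d=3$, $p\ge4$, $0\le f\le1$ and the mesh is resolved, then $\mathsf n\lesssim\mathcal L^4\varepsilon^{-\theta}$.*

*Proof.* A maximal $h_k$-separated subset of $Z_k$ yields a cover of $Z_k$ by balls $\hat B$ with bounded overlap. Apply Lemma 5.2 to $v=w-\tilde w$ and use Lemma 5.1. Together with Poincaré's inequality on $\Omega$, this gives
$$\int_{Z_k}w^2dx\lesssim\min(1,\lambda^{2-p})\|w\|_A^2.$$

Note that $\theta=4(1-\alpha)/(8+\alpha)$, and put $r_*=\varepsilon^{\theta/2}$. By (5.2),
$$\lambda^{2-p}\lesssim\mathcal L^{1/2}(\varrho/r_*)^{2(8+\alpha)/(3\gamma)}.$$
The last exponent is at least $2$, since $\alpha\le1$. Use the bound $\lambda^{2-p}$ when $\varrho\le r_*$, and the bound $1$ otherwise. Then (5.1) holds with $K\lesssim\mathcal L^{1/2}\varepsilon^{-\theta}$. ∎

### 5.2. Loads of either sign

**Theorem 5.4.** *Let $p>2$, $|f|\le1$, and let the mesh be resolved. Then $\mathsf n\lesssim\mathcal L^4$ for $d=2$, and $\mathsf n\lesssim\mathcal L^3\varepsilon^{-1/2}$ for $d=3$.*

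*Proof.* Let $x\in Z_k$, $B'=B(x,9h_k)$ and $B''=B(x,11h_k)$. Choose $0\le V'\le V1_{B'}$ with $\int V'dm=h_k^{d-2}$. Take $q=3$ if $d=3$ and $q=\mathcal L$ if $d=2$, and let $q'$ be the conjugate exponent. Then
$$\|V'\|_{L^{q'}(m)}\lesssim h_k^{(d-2)/q'}\varepsilon^{-2/q}.$$
If $w_B$ is the mean of $w$ on $B''$, the Sobolev–Poincaré inequality gives
$$\|w-w_B\|^2_{L^{2q}(B',m)}\lesssim q\,h_k^{2-d+d/q}\|\nabla w\|^2_{L^2(B'')}.$$
Integrate $w_B^2\le2w^2+2(w-w_B)^2$ against $V'dm$, and apply the inequalities of Hölder and Poincaré. We obtain
$$h_k^{-2}\int_{B''}w^2dx\lesssim\int_{B'}Vw^2dm+q\,(h_k/\varepsilon)^{2/q}\|\nabla w\|^2_{L^2(B'')}.$$

Sum over a cover of $Z_k$ with bounded overlap. For $d=2$ this gives (5.1) with $K\lesssim\mathcal L$. For $d=3$ we also use Poincaré's inequality on $\Omega$, and get
$$K\lesssim\max_k\min\big((h_k/\varepsilon)^{2/3},h_k^{-2}\big)\le\varepsilon^{-1/2}.\qquad∎$$

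## 6. Examples of Slow Convergence

### 6.1. A test for slow convergence

Call a step $v\mapsto v+e$ **admissible** if $e$ is a multiple of some $\phi_j$ and $\langle E'(v+e),e\rangle\le0$. This means that the step does not pass the minimizer on its line. Let $a$ be the bilinear form of $E''(u)$, so that $a(w,w)\approx\|w\|_A^2$.

**Lemma 6.1.** *Let $\ell\ne0$ be a linear functional on $S_J$, with dual norm $\|\ell\|_*$ relative to $a$, and let*
$$\Theta=\sum_j\frac{\ell(\phi_j)^2}{a(\phi_j,\phi_j)}.$$
*There are initial guesses $u^0\ne u$, arbitrarily close to $u$, with the following property. Any sequence of admissible steps that uses each $\phi_j$ at most $n\le\|\ell\|_*^2/(16\Theta)$ times leaves at least $1/16$ of the optimality gap. In particular, $\mathsf n>\|\ell\|_*^2/(16\Theta)$.*

*Proof.* Define $g$ by $a(g,\cdot)=\ell$, and put $u^0=u+tg$. Since $E$ is $C^2$ on $S_J$, for small $t>0$ we have $\frac12a\le E''\le2a$ on the convex set $\{E\le E(u^0)\}$. The initial gap is then at most $t^2\|\ell\|_*^2$.

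An admissible step stays in this set and lowers $E$ by at least $\frac14a(e,e)$. Thus $\sum a(e,e)\le4t^2\|\ell\|_*^2$, where the sum is over all steps. By the Cauchy–Schwarz inequality, the final iterate $v$ satisfies
$$|\ell(v-u^0)|\le(n\Theta)^{1/2}\,2t\|\ell\|_*\le\tfrac12t\|\ell\|_*^2.$$
Hence $\ell(v-u)\ge\frac12t\|\ell\|_*^2$, and
$$E(v)-E(u)\ge\tfrac14a(v-u,v-u)\ge\tfrac1{16}t^2\|\ell\|_*^2.\qquad∎$$

We use the following geometry. Let $Q\subset\Omega$ be an open dyadic cube of side $R$, and let $Q'$ be the concentric cube of side $R/2$. Let $N\ge8$ be a power of two, and put
$$r=R/N=h_{k_0},\qquad\mathcal C=r\mathbb Z^d\cap Q.$$
The spots are centered at the points of $\mathcal C$, and their size $s$ satisfies $8h\le s\le r/100$.

**Lemma 6.2.** *Suppose that*

1. *$V\gtrsim k_0r^{d-2}s^{-d}$ on $B(y,s/4)$ for every $y\in\mathcal C$;*
2. *some $w\in S_J$ satisfies $\int_{Q'}w\,dx\gtrsim R^d$ and $\|w\|_A^2\lesssim R^{d-2}$.*

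*Then $\mathsf n\gtrsim N^2$.*

*Proof.* Take $\ell(v)=\int_{Q'}v\,dx$. By condition 2, $\|\ell\|_*^2\gtrsim R^{d+2}$.

A level $k>k_0$ contributes at most $C(R/h_k)^dh_k^{2d}/h_k^{d-2}=CR^dh_k^2$ to $\Theta$.

If $\phi_j$ has level $k\le k_0$, it is a nonnegative combination of hat functions of level $k_0$. So $\phi_j\ge\phi_j(y)/2$ on $B(y,s)$ for $y\in\mathcal C$. With condition 1, we find
$$\ell(\phi_j)\le r^d\sum_{y\in\mathcal C}\phi_j(y),\qquad a(\phi_j,\phi_j)\gtrsim k_0r^{d-2}\sum_{y\in\mathcal C}\phi_j(y)^2.$$
Its term in $\Theta$ is therefore at most $Ck_0^{-1}r^{d+2}\,\#\{y\in\mathcal C:\phi_j(y)>0\}$. Each such level contributes at most $CR^dr^2/k_0$.

Thus $\Theta\lesssim R^dr^2$, and Lemma 6.1 applies. ∎

To construct $w$, fix a smooth nondecreasing $\chi_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $L_s=\log(r/(16s))>1$. We use one of the two profiles
$$\chi(t)=\chi_0\Big(\frac t{4s}-1\Big)\quad\text{(linear)},\qquad\chi(t)=\chi_0\Big(\frac{\log(t/(4s))}{L_s}\Big)\quad\text{(logarithmic)}.$$
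Let $\zeta_0$ be a standard cutoff at scale $R$, equal to $1$ on $Q'$ and supported in the concentric cube of side $3R/4$. Set
$$\zeta(x)=\zeta_0(x)\prod_{y\in\mathcal C}\chi(|x-y|).$$
Then $\zeta=0$ on each $B(y,4s)$. Both $I_h\zeta$ and $I_h(\zeta^\gamma)$ equal $1$ on $Q'\setminus\bigcup_yB(y,r/3)$, so their integrals over $Q'$ are at least $cR^d$.

Finally, fix $\vartheta\in C_c^\infty(B(0,3))$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $B(0,2)$, and put
$$F(x)=\sum_{y\in\mathcal C}\vartheta\big((x-y)/s\big).$$

### 6.2. Nonnegative loads

**Lemma 6.3.** *Let $d=3$, $p\ge4$ and $s\le r/100$. Assume that*
$$s\le RN^{-3/(1-\alpha)}\quad\text{if }p>4,\qquad L_s\ge N^6\quad\text{if }p=4. \tag{6.1}$$
*Let $0\le f\le\varepsilon^{-\gamma}$, with $f=\kappa^{-\gamma}F$ in $Q$, where $\kappa\ge\varepsilon$ and $\kappa^2\le s^3/(k_0r)$. Then $\mathsf n\gtrsim N^2$ on every resolved mesh.*

*Proof.* The hypotheses give $8h\le\varepsilon\le\kappa\le s$. We verify the two conditions of Lemma 6.2.

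For $y\in\mathcal C$, put $\underline u=c\kappa^{-\alpha}(1-|x-y|^2/s^2)$. If $c$ is small, then at the nodes of $B(y,s)$,
$$-\Delta_h\underline u+\Lambda\underline u^{p-1}\le\kappa^{-\gamma}=f_z.$$
Elsewhere $\underline u\le0\le u$. By (2.4) and the maximum principle, $u\ge\underline u$ at all nodes. Thus $V\gtrsim\kappa^{-2}$ on $B(y,s/4)$, which gives condition 1.

For condition 2, use the linear profile if $p>4$ and the logarithmic profile if $p=4$. Let
$$g(z)=\sup_{|x-z|\le2h}\big(|\nabla\zeta(x)|^2+|D^2\zeta(x)|\big).$$
For the linear profile, $g\lesssim R^{-2}1_Q+s^{-2}\sum_y1_{B(y,9s)}$, so
$$\int g^{\gamma/2}dm_h\lesssim R^{3-\gamma}+N^3s^{3-\gamma}.$$
For the logarithmic profile,
$$g(z)\lesssim R^{-2}1_Q+L_s^{-1}\sum_y|z-y|^{-2}1_{\{3s\le|z-y|\le r/3\}}.$$
In that case $\gamma=3$, and $\int g^{3/2}dm_h\lesssim1+N^3L_s^{-1/2}$. In both cases (6.1) yields
$$\int g^{\gamma/2}dm_h\lesssim R^{3-\gamma}. \tag{6.2}$$

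We have $f_z=0$ wherever $\zeta(z)>0$. Multiply the first inequality of (2.4) by $\zeta^\gamma$ and sum by parts. Taylor's theorem gives $|\Delta_h\zeta^\gamma|\lesssim(\zeta+hg^{1/2})^\alpha g$, and Lemma 2.1 gives $h^\alpha u\lesssim1$. Therefore
$$\int u^{p-1}\zeta^\gamma\,dm_h\lesssim\int\big(u\zeta^\alpha g+g^{\gamma/2}\big)\,dm_h.$$
The exponents $p-1$ and $\gamma/2$ are conjugate, and $(u\zeta^\alpha)^{p-1}=u^{p-1}\zeta^\gamma$. Young's inequality and (6.2) thus give $\int u^{p-1}\zeta^\gamma dm_h\lesssim R^{3-\gamma}$.

For $w=I_h(\zeta^\gamma)$, (2.3) and Hölder's inequality now yield
$$\|w\|_A^2\lesssim\int_Q(g+u^{p-2}\zeta^\gamma)\,dm_h\lesssim(R^{3-\gamma})^{2/\gamma}(R^3)^{1-2/\gamma}=R.\qquad∎$$

**Theorem 6.4.** *Let $d=3$ and $p\ge4$.*

*(a) For each $\varepsilon$ there is a smooth load $0\le f\le1$ such that, on every resolved mesh,*
$$\mathsf n\gtrsim\mathcal L^{-\theta/2}\varepsilon^{-\theta}\quad(p>4),\qquad\mathsf n\gtrsim\mathcal L^{1/3}\quad(p=4).$$

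*(b) There is a single $f\in C^\infty(\overline\Omega)$ with $0\le f\le1$ such that $\inf_{h\le c_0\varepsilon}\mathsf n(\varepsilon,f,h)\to\infty$ as $\varepsilon\to0$.*

*Proof.* (a) Since $\mathsf n\ge1$, we may assume that $\varepsilon$ is small. Take $Q=\Omega$ and the unscaled load $F$, so that $\kappa=\varepsilon$.

For $p>4$, let $N$ be the largest power of two not exceeding $(\varepsilon^2\mathcal L)^{-\theta/4}$, and let $s=N^{-3/(1-\alpha)}$. Then $k_0\le\mathcal L$ and
$$s^3/r=N^{-4/\theta}\ge\varepsilon^2\mathcal L.$$
For $p=4$, take $s=\varepsilon^{1/2}$ and a power of two $N\approx\mathcal L^{1/6}$, small enough that $L_s\ge N^6$. In both cases Lemma 6.3 applies.

(b) Take disjoint dyadic cubes $Q_i$, numbers $N_i\to\infty$, and sizes $s_i\le r_i/100$ that satisfy (6.1). Let $f=\sum_ia_iF_i$, where $a_i\in(0,1]$ decreases so fast that the series converges in $C^\infty$.

On $Q_i$ the scaled load equals $\kappa^{-\gamma}F_i$ with $\kappa=\varepsilon a_i^{-1/\gamma}$. For each fixed $i$, Lemma 6.3 therefore gives $\mathsf n\gtrsim N_i^2$ for all small $\varepsilon$. ∎

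### 6.3. Loads of either sign

**Theorem 6.5.** *Let $p>2$. For every $\varepsilon$ and every resolved mesh, there is a load $|f|\le1$ such that $\mathsf n\gtrsim\mathcal L$ if $d=2$, and $\mathsf n\gtrsim\mathcal L^{-1/4}\varepsilon^{-1/2}$ if $d=3$.*

*Proof.* Again let $\varepsilon$ be small and $Q=\Omega$. For $d=3$, let $N$ be the largest power of two not exceeding $(\varepsilon^2\mathcal L)^{-1/8}$, and let $s=N^{-3}$. For $d=2$, take $N\approx\mathcal L^{1/2}$ and $s=\varepsilon^{1/2}$. In both cases $\varepsilon^2\le s^d/(k_0r^{d-2})$ and $\varepsilon\le s\le r/100$.

Prescribe $u=c\varepsilon^{-\alpha}I_hF$, and let $f_z$ be the left side of (2.2). Then $|f_z|\lesssim c\varepsilon^{-\gamma}$. Define
$$\varphi_z^*=\big((d+2)\varphi_z-1\big)1_{\{\varphi_z>0\}}.$$
These functions satisfy $\int\varphi_z^*\varphi_y\,dx=h^d\delta_{yz}$. Hence $u$ is the minimizer for the load $f=\sum_zf_z\varphi_z^*$, and $|f|\le\varepsilon^{-\gamma}$ if $c$ is small. Condition 1 of Lemma 6.2 holds.

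For $w=I_h\zeta$ we have $Vw^2=0$. If $d=3$, the linear profile gives $\|\nabla w\|^2\lesssim1+N^3s\lesssim1$. If $d=2$, the logarithmic profile satisfies $|\chi'(t)|\lesssim1/(tL_s)$ and gives $\|\nabla w\|^2\lesssim1+N^2/L_s\lesssim1$. So condition 2 holds as well. ∎

Combining Theorems 4.3, 5.3, 5.4, 6.4 and 6.5, we obtain the table of Section 1 and the following result.

**Corollary 6.6.** *Let $p>2$ and consider resolved meshes.*

1. *A contraction factor $\rho<1$ that is uniform in $\varepsilon$, $h$ and $0\le f\le1$ exists if and only if $(d-2)(p-2)<2$.*
2. *For $d=3$ and $p\ge4$, the supremum of $\mathsf n$ over $0\le f\le1$ is $\varepsilon^{-2(p-4)/(4p-7)}$ up to powers of $\mathcal L$.*
3. *Over $|f|\le1$, no uniform contraction factor exists. For $d=3$, the supremum of $\mathsf n$ is $\varepsilon^{-1/2}$ up to powers of $\mathcal L$.*

**Remark 6.7.** The upper bounds carry over to any cycle of energy-decreasing steps that contains one complete sweep. By Lemma 6.1, the lower bounds hold for any order of admissible nodal steps, if each basis function is used a bounded number of times per cycle. Both bounds therefore apply to the symmetric SSO V-cycle. The lower bounds also apply to FASD with the approximate line search of [3, §5], whose step never exceeds the exact one.

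We have not determined the exact logarithmic factors. We make no claim about W-cycles, over-relaxation, FAS without line search, or exact integration on unresolved meshes.

## References

[1] P. Baras and M. Pierre, Singularités éliminables pour des équations semi-linéaires, *Ann. Inst. Fourier* 34 (1984).

[2] H. Brezis and L. Véron, Removable singularities for some nonlinear elliptic equations, *Arch. Rational Mech. Anal.* 75 (1980).

[3] L. Chen, X. Hu and S. M. Wise, Convergence analysis of the fast subspace descent methods for convex optimization problems, arXiv, 2018; *Math. Comp.* 89 (2020).

[4] D. Cioranescu and F. Murat, Un terme étrange venu d'ailleurs, in *Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar II*, Pitman, 1982.

[5] T. V. Kolev, J. Xu and Y. Zhu, Multilevel preconditioners for reaction-diffusion problems with discontinuous coefficients, arXiv:1411.7092.

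[6] R. Kornhuber and H. Yserentant, Multilevel methods for elliptic problems on domains not resolved by the coarse grid, *Contemp. Math.* 180 (1994).

[7] G. F. Lawler, *Intersections of Random Walks*, Birkhäuser, 1991.

[8] M. A. Olshanskii and A. Reusken, On the convergence of a multigrid method for linear reaction-diffusion problems, *Computing* 65 (2000).

[9] J. Park, Additive Schwarz methods for semilinear elliptic problems with convex energy functionals: Convergence rate independent of nonlinearity, arXiv:2308.09997.

[10] Z. Shen, $L^p$ estimates for Schrödinger operators with certain potentials, *Ann. Inst. Fourier* 45 (1995).

[11] X.-C. Tai and J. Xu, Global and uniform convergence of subspace correction methods for some convex optimization problems, *Math. Comp.* 71 (2002).

[12] J. Xu, Iterative methods by space decomposition and subspace correction, *SIAM Rev.* 34 (1992).
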